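# The weakest second-order constraint qualification in multiobjective programming problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider problems in $\mathbb{R}^n$ with $l$ objectives and finitely many inequality constraints, all of class $C^2$. We characterize the constraint systems for which every local weakly efficient solution, whatever the $l$ objectives, satisfies the second-order Kuhn-Tucker condition with multipliers depending on the critical direction. We do the same for properly efficient solutions and positive multipliers. Apart from a first-order requirement, the condition is that every parabola which is feasible to second order can be followed by feasible points in every projection of dimension $l-1$. The scalar case is included. For $n\ge2$, the condition for weak efficiency becomes strictly stronger with each objective up to $l=n+1$, where it is the second-order Abadie condition. We also determine when it is guaranteed by the gradients and Hessians of the constraints, and bound the number of objectives so covered by Morse indices.

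**Keywords:** multiobjective programming, second-order necessary conditions, weakest constraint qualification, proper efficiency, Morse index

## 1. Introduction

Gould and Tolle (1971) proved that Guignard's condition is necessary and sufficient for the Kuhn-Tucker rule to hold for every differentiable objective. Wang and Yang (1991) showed that it does not suffice for several objectives. The exact first-order conditions for that case were found by Haeser and Ramos (2020) and by Stein and Volk (2023).

At second order, many sufficient qualifications are known. They include that of Ben-Tal (1980), the second-order Guignard condition of Kawasaki (1988), the second-order Abadie condition (see also Aghezzaf and Hachimi, 1999), and local error bounds (see Guo, Lin and Ye, 2013). Aghezzaf (1999) applied Kawasaki's condition to the sets introduced by Maeda (1994), and obtained positive multipliers at efficient solutions. To our knowledge, no qualification has been shown to be both necessary and sufficient for $C^2$ objectives, even in the scalar case.

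We give such a qualification for each number $l$ of objectives (Theorem 3.1). It involves no convex hulls. Kawasaki's condition on the constraints is stronger than necessary for one objective, and insufficient for two. Throughout, as in Kawasaki (1988) and Aghezzaf (1999), the multipliers may depend on the critical direction. We do not treat the existence of one multiplier serving all directions.

Two features of our condition have precedents in sufficient qualifications. Bomze (2016) observed that second-order arguments allow a tangent direction to be replaced by its opposite. Feasible sequences along which selected constraints remain active are used by Andreani, Behling, Haeser and Silva (2017).

Section 2 fixes the notation and deals with the first-order requirement. Section 3 contains the characterization and its consequences for positive multipliers at efficient solutions. Section 4 describes the dependence on $l$, and shows that for subanalytic feasible sets the gap between $l$ objectives and arbitrarily many occurs only in codimension at least $l$. Section 5 determines what can be deduced from the first two derivatives of the constraints.

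## 2. Preliminaries

Between vectors, $\leqq$ and $<$ are understood componentwise. The symbol $<_{lex}$ denotes the strict lexicographic order of $\mathbb{R}^2$, $|\cdot|$ is the Euclidean norm, and $e=(1,\dots,1)^T$.

Let $f:\mathbb{R}^n\to\mathbb{R}^l$ and $g:\mathbb{R}^n\to\mathbb{R}^m$ be of class $C^2$. We study the problem

$$(P)\qquad \min f(x),\qquad x\in A=\{x\in\mathbb{R}^n\mid g(x)\leqq0\}.$$

An equality constraint may be entered as two inequalities. We fix $\bar x\in A$ and put $E=\{j\mid g_j(\bar x)=0\}$. All derivatives are taken at $\bar x$. In proofs we assume that $\bar x=0$ and $f(\bar x)=0$.

DEFINITION 2.1 *The point $\bar x$ is locally weakly efficient if no $x\in A$ near $\bar x$ satisfies $f(x)<f(\bar x)$. It is locally efficient if no such $x$ satisfies $f(x)\leqq f(\bar x)$ and $f(x)\ne f(\bar x)$. It is locally properly efficient (Geoffrion, 1968) if there is $C>0$ such that, whenever $x\in A$ is near $\bar x$ and $f_i(x)<f_i(\bar x)$,*

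$$f_i(\bar x)-f_i(x)\le C\max_k\,(f_k(x)-f_k(\bar x)).$$

Our linearizing sets involve the constraints only. Put

$$K_1=\{y\mid\nabla g_jy\le0,\ j\in E\},$$

and, for $y\in K_1$,

$$E(y)=\{j\in E\mid\nabla g_jy=0\},$$

$$K_2(y)=\{z\mid\nabla g_jz+\nabla^2g_j(y,y)\le0,\ j\in E(y)\}.$$

A pair $(y,z)$ with $0\ne y\in K_1$ and $z\in K_2(y)$ is called *admissible*. With it we associate the parabola and the index set

$$\gamma(t)=\bar x+ty+\tfrac12t^2z,\qquad J(y,z)=\{j\in E(y)\mid\nabla g_jz+\nabla^2g_j(y,y)=0\}.$$

The second-order tangent set $T_2(A,\bar x)(y)$ consists of those $z$ for which $\operatorname{dist}(\gamma(t_k),A)=o(t_k^2)$ along some sequence $t_k\to0^+$. By Taylor's formula it is contained in $K_2(y)$.

The *second-order Abadie condition* requires $K_2(y)=T_2(A,\bar x)(y)$ for all $0\ne y\in K_1$. The *second-order Guignard condition* requires only $K_2(y)=\overline{co}\,T_2(A,\bar x)(y)$ for these $y$.

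A *multiplier* is a pair $(\lambda,\mu)\geqq0$ such that $\lambda\ne0$, $\mu_j=0$ for $j\notin E$, and the Lagrangian $L=\lambda\cdot f+\mu\cdot g$ satisfies $\nabla L=0$. It is *positive* if $\lambda>0$. A direction $y\in K_1$ is *critical* if $\nabla fy\leqq0$. For every multiplier and every critical direction, $\nabla Ly=0$ gives

$$\lambda_i\nabla f_iy=0,\qquad\mu_j\nabla g_jy=0\qquad\text{for all }i,j.\tag{1}$$

DEFINITION 2.2 *The second-order Kuhn-Tucker condition (SKT) holds if, for each critical direction $y$, there is a multiplier with $\nabla^2L(y,y)\ge0$. The strong (SKT) holds if these multipliers can be chosen positive.*

The direction $y=0$ is included, so (SKT) contains the first-order rule. If a positive multiplier exists, then by (1) all critical directions satisfy $\nabla fy=0$. Hence the strong (SKT) is the conclusion of Theorem 3.2 of Aghezzaf (1999).

We shall use the following standard relation between proper and weak efficiency.

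LEMMA 2.1 *(a) If $\bar x$ is locally properly efficient for $f$, then it is locally weakly efficient for $f+\delta(\sum_kf_k)e$ for all small $\delta>0$.*

*(b) If $\bar x$ is locally weakly efficient for $h:\mathbb{R}^n\to\mathbb{R}^l$ and $0<\delta<1/l$, then it is locally properly efficient for $f=h-\delta(\sum_kh_k)e$.*

**Proof.** (a) Suppose that $f(x)+\delta(\sum_kf_k(x))e<0$ at a feasible point near $0$. Then $\min_if_i(x)=-a<0$ and $\max_kf_k(x)<\delta la$. Proper efficiency gives $a<C\delta la$, which is false for small $\delta$.

(b) We have $h=f+\delta'(\sum_kf_k)e$ with $\delta'=\delta/(1-l\delta)$. For feasible $x$ near $0$ and any $i$,

$$0\le\max_kh_k(x)\le(1+\delta'(l-1))\max_kf_k(x)+\delta'f_i(x).$$

This is the required estimate. ■

The first-order requirement takes the following form for $C^2$ objectives.

DEFINITION 2.3 *Condition $(G_l)$ holds if, for every $l\times n$ matrix $P$ with $Py<0$ for some $y\in K_1$, there are $x^k\in A\setminus\{\bar x\}$ with $x^k\to\bar x$ such that every component of $P(x^k-\bar x)/|x^k-\bar x|^2$ tends to $-\infty$.*

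The first-order Guignard condition implies $(G_1)$, and the first-order Abadie condition implies $(G_l)$ for every $l$. Indeed, in both cases some tangent direction $w$ to $A$ satisfies $Pw<0$.

LEMMA 2.2 *If $(G_l)$ holds and $\bar x$ is locally weakly efficient, then a multiplier exists. If $(G_l)$ fails, there are $y\in K_1$ and polynomials $h_1,\dots,h_l$ of degree at most two such that $\nabla hy<0$ and*

$$h(\bar x)=0,\qquad\max_ih_i(x)>0\quad\text{for all }x\in A\setminus\{\bar x\}\text{ near }\bar x.\tag{2}$$

**Proof.** If there is no multiplier, Motzkin's theorem (Mangasarian, 1969) gives $y\in K_1$ with $\nabla fy<0$. Condition $(G_l)$ with $P=\nabla f$ then gives $f(x^k)<0$ for large $k$, a contradiction.

If $(G_l)$ fails for $P$, there is $C$ such that $\max_i(Px)_i\ge-C|x|^2$ for feasible $x$ near $0$. Take $h(x)=Px+(C+1)|x|^2e$. ■

## 3. A necessary and sufficient second-order constraint qualification

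The second-order Abadie condition asks for feasible points which agree with $\gamma$ to second order in every coordinate. We ask for this agreement only in some coordinates.

DEFINITION 3.1 *Let $(y,z)$ be admissible and let $B$ be a matrix with $n$ columns. A $B$-shadow of $(y,z)$ consists of points $x^k\in A$, numbers $t_k\to0^+$ and a sign $\sigma=\pm1$ such that*

$$x^k=\bar x+\sigma t_ky+o(t_k),\tag{3}$$

$$\nabla g_j\,(x^k-\gamma(t_k))=o(t_k^2),\qquad j\in J(y,z),\tag{4}$$

$$B\,(x^k-\gamma(t_k))=o(t_k^2).\tag{5}$$

*If only (3) and (4) are required, we speak of a shadow.*

DEFINITION 3.2 *Condition $(S_l)$ holds if every admissible pair $(y,z)$ has a $B$-shadow for every matrix $B$ with $l-1$ rows. Condition $(S_l^0)$ holds if this is required only when $By=0$.*

If $By\ne0$, then (5) forces $\sigma=1$. Clearly $(S_{l+1})$ implies $(S_l)$, which implies $(S_l^0)$, and $(S_1)$ coincides with $(S_1^0)$.

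Under (3), Taylor's formula gives

$$g_j(x^k)=\nabla g_j\,(x^k-\gamma(t_k))+o(t_k^2),\qquad j\in J(y,z).\tag{6}$$

Thus $(S_1)$ has a simple meaning. Constraints which vanish together to second order along an admissible parabola must also do so along some feasible sequence with direction $y$ or $-y$. For each $y$ there are only finitely many sets of constraints to examine.

We say that $(y,z)$ is a *descent pair* for $f$ if it is admissible and

$$(\nabla f_iy,\ \nabla f_iz+\nabla^2f_i(y,y))<_{lex}(0,0),\qquad i=1,\dots,l.$$

A descent pair makes (SKT) fail. Indeed, $y$ is then critical, and by (1) every multiplier satisfies

$$\nabla^2L(y,y)=\sum_i\lambda_i\big(\nabla f_iz+\nabla^2f_i(y,y)\big)+\sum_{j\in E(y)}\mu_j\big(\nabla g_jz+\nabla^2g_j(y,y)\big)<0.$$

The first lemma gives sufficiency. Only $l-1$ rows are needed because the multiplier rule controls the remaining objective.

LEMMA 3.1 *Let $\bar x$ be locally weakly efficient and let a multiplier exist. Let $y$ be a critical direction with $\nabla^2L(y,y)<0$ for every multiplier. Then there are a descent pair $(y,z)$ and a matrix $B$, formed by $l-1$ rows of $\nabla f$, such that $(y,z)$ has no $B$-shadow.*

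**Proof.** Clearly $y\ne0$. Put $I=\{i\mid\nabla f_iy=0\}$ and consider the linear program

$$\min_{z,s}\ s\qquad\text{subject to}\qquad z\in K_2(y),\quad\nabla f_iz+\nabla^2f_i(y,y)\le s\quad(i\in I).$$

By (1), its dual consists in maximizing $\nabla^2L(y,y)$ over all multipliers with $\sum_i\lambda_i=1$. The dual is feasible, and its objective is negative at every feasible point. Hence both programs have optimal solutions, $(z,s)$ and $(\lambda,\mu)$, and $s<0$. So $(y,z)$ is a descent pair. By complementary slackness, $\mu_j=0$ for $j\notin J(y,z)$.

Choose $i_0$ with $\lambda_{i_0}>0$, and let $B$ have the rows $\nabla f_i$, $i\ne i_0$. Suppose that a $B$-shadow exists. Since

$$\lambda_{i_0}\nabla f_{i_0}=-\sum_{i\ne i_0}\lambda_i\nabla f_i-\sum_{j\in J(y,z)}\mu_j\nabla g_j,$$

relations (4) and (5) give $\nabla f_i(x^k-\gamma(t_k))=o(t_k^2)$ for every $i$, including $i_0$. By (3), whichever the sign $\sigma$,

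$$f_i(x^k)=t_k\nabla f_iy+\tfrac12t_k^2\big(\nabla f_iz+\nabla^2f_i(y,y)\big)+o(t_k^2).$$

Thus $f(x^k)<0$ for large $k$, contrary to local weak efficiency. ■

The second lemma builds a counterexample from any missing shadow.

LEMMA 3.2 *Suppose that an admissible pair $(y,z)$ has no $B$-shadow, where $B$ has $l-1$ rows. Then there are polynomials $h_1,\dots,h_l$ of degree at most two such that (2) holds, $h$ has a multiplier, and $(y,z)$ is a descent pair for $h$. If $By=0$, one can also arrange that $\nabla hy=0$.*

**Proof.** Replacing $(y,z)$ by $(\alpha y,\alpha^2z)$ with $\alpha>0$, we may assume that $|y|=1$. Write $J=J(y,z)$.

If $By=0$, put $r=l$. Otherwise put $r=l-1$, and use invertible row operations to make the last row $b$ of $B$ satisfy $by=1$ and the other rows vanish at $y$. In both cases the first $r-1$ rows $p_1,\dots,p_{r-1}$ of $B$ vanish at $y$. Define $p_r$ by

$$\sum_{i=1}^rp_i+\sum_{j\in J}\nabla g_j=0.\tag{7}$$

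Then $p_ry=0$ as well. For $\varepsilon>0$ put

$$h_i^\varepsilon(x)=p_ix-\tfrac12(p_iz+\varepsilon)(x\cdot y)^2+\varepsilon^{-1}\big(|x|^2-(x\cdot y)^2\big),\qquad i=1,\dots,r.$$

If $r=l-1$, put also $h_l^\varepsilon(x)=-x\cdot y$. For $i\le r$,

$$\nabla h_i^\varepsilon y=0,\qquad\nabla h_i^\varepsilon z+\nabla^2h_i^\varepsilon(y,y)=-\varepsilon.\tag{8}$$

We claim that $0$ is locally weakly efficient for some $h^\varepsilon$. If not, there are $x^k\in A$ with $0<|x^k|<1/k$ and $h^{1/k}(x^k)<0$. Put $t_k=|x^k\cdot y|$.

Feasibility gives $\nabla g_jx^k\le C|x^k|^2$ for $j\in J$. We add the inequalities $h_i^{1/k}(x^k)<0$ for $i\le r$ and use (7). This yields

$$rk\,(|x^k|^2-t_k^2)\le C'|x^k|^2,$$

with $C'$ independent of $k$. Hence $t_k/|x^k|\to1$, and (3) holds along a subsequence.

For $i\le r$, the inequality $h_i^{1/k}(x^k)<0$ also gives

$$p_i(x^k-\gamma(t_k))\le t_k^2/(2k).$$

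For $j\in J$, feasibility and (6) give

$$\nabla g_j(x^k-\gamma(t_k))\le o(t_k^2).$$

By (7), the left-hand sides of these $r+|J|$ inequalities add up to zero. Each of them is therefore $o(t_k^2)$. If $r=l$, we have found a $B$-shadow.

If $r=l-1$, then $x^k\cdot y>0$, so $\sigma=1$ and $bx^k=t_k+o(t_k)$. Since $b\gamma(t)=t+O(t^2)$, there are $t_k'$ with $t_k'/t_k\to1$ and $b\gamma(t_k')=bx^k$. Any linear form $p$ with $py=0$ satisfies $p(\gamma(t_k')-\gamma(t_k))=o(t_k^2)$. Hence $(x^k,t_k')$ is a $B$-shadow. Both cases contradict the hypothesis, and the claim is proved.

For such an $\varepsilon$, put $h=h^\varepsilon+\frac\varepsilon4|x|^2e$. Then (2) holds. The relations (8) hold for $h$ with $-\varepsilon/2$ in place of $-\varepsilon$, and $\nabla h_ly=-1$ if $r=l-1$. So $(y,z)$ is a descent pair. Finally, (7) exhibits a multiplier. ■

We can now state the main result.

THEOREM 3.1 *Fix constraints $g$ of class $C^2$, a feasible point $\bar x$ and an integer $l\ge1$. Let $f$ range over the $C^2$ maps from $\mathbb{R}^n$ to $\mathbb{R}^l$.*

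*(a) $(S_l)$ holds if and only if (SKT) holds for every $f$ for which $\bar x$ is locally weakly efficient and a multiplier exists.*

*(b) $(G_l)$ and $(S_l)$ hold if and only if (SKT) holds for every $f$ for which $\bar x$ is locally weakly efficient.*

*(c) $(G_l)$ and $(S_l^0)$ hold if and only if the strong (SKT) holds for every $f$ for which $\bar x$ is locally properly efficient.*

*All three statements remain true if $f$ ranges only over polynomial maps of degree at most two. In (a) and (b), "weakly efficient" may be replaced by "efficient".*

**Proof.** Statement (a) follows from Lemmas 3.1 and 3.2, and (b) follows from (a) and Lemma 2.2. The counterexamples given by Lemmas 2.2 and 3.2 have degree at most two, and by (2) they make $\bar x$ locally efficient.

For (c), assume $(G_l)$ and $(S_l^0)$, and let $\bar x$ be locally properly efficient for $f$. By Lemma 2.1(a), it is locally weakly efficient for $h=f+\delta(\sum_kf_k)e$ with some $\delta>0$. Each multiplier $(\lambda,\mu)$ of $h$ gives the positive multiplier $(\lambda+\delta(\sum_k\lambda_k)e,\mu)$ of $f$, with the same Lagrangian. Such a multiplier exists by Lemma 2.2.

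By (1), every critical direction $y$ for $f$ then satisfies $\nabla fy=0$, and hence $\nabla hy=0$. If all multipliers of $h$ had $\nabla^2L(y,y)<0$, Lemma 3.1 would contradict $(S_l^0)$. So the strong (SKT) holds for $f$.

Conversely, if $(G_l)$ or $(S_l^0)$ fails, take $h$ from Lemma 2.2 or Lemma 3.2, respectively. Put $f=h-\delta(\sum_kh_k)e$ with small $\delta>0$. By Lemma 2.1(b), $\bar x$ is locally properly efficient for $f$. In the first case $\nabla fy<0$, so $f$ has no multiplier. In the second case $\nabla fy=0$, and $(y,z)$ remains a descent pair. In both cases (SKT) fails. ■

EXAMPLE 3.1 *Consider the complementarity constraints*

$$g(x)=(-x_1,\,-x_2,\,x_1x_2)\leqq0$$

*at $\bar x=0$. The first-order Guignard condition holds, and so does $(G_1)$. An admissible pair has $y$ on a coordinate half-axis, and $x^k=t_ky$ is a shadow. Hence $(S_1)$ holds, and (SKT) is valid for every scalar $C^2$ objective with a local minimum at $0$. However, for $y=(1,0)^T$,*

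$$K_2(y)=\{z\mid z_2\ge0\},\qquad T_2(A,0)(y)=\{z\mid z_2=0\}.$$

*Thus the second-order Guignard condition fails.*

At solutions which are merely efficient, positivity of the multipliers depends on the objectives too. Following Maeda (1994), let $Q^i$ be the set defined by the system

$$g(x)\leqq0,\qquad f_k(x)-f_k(\bar x)\le0\quad(k\ne i).\tag{9}$$

THEOREM 3.2 *(a) Fix $i$, $g$ and the functions $f_k$, $k\ne i$. The system (9) satisfies $(G_1)$ and $(S_1)$ if and only if the following holds: for every $C^2$ function $f_i$ which makes $\bar x$ locally efficient, and every critical direction $y$, there is a multiplier with $\lambda_i>0$ and $\nabla^2L(y,y)\ge0$.*

*(b) Let $\bar x$ be locally efficient for $f$, let a positive multiplier exist, and let $y\ne0$ be critical. Suppose that, for every $z\in K_2(y)$ with $\nabla fz+\nabla^2f(y,y)\leqq0$ and every $i$, the pair $(y,z)$ has a shadow with respect to the system (9). Then some positive multiplier satisfies $\nabla^2L(y,y)\ge0$.*

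**Proof.** A locally efficient point minimizes $f_i$ locally on $Q^i$. Conversely, a strict local minimizer of $f_i$ on $Q^i$ is locally efficient. This scalar problem has the same critical directions as $(P)$, and its multipliers are those of $(P)$ with $\lambda_i>0$. Statement (a) therefore follows from Theorem 3.1(b) with one objective, since the counterexamples there satisfy (2).

For (b), apply Lemma 3.1 to the same scalar problem. We have $\nabla fy=0$, so any descent pair $(y,z)$ of that problem satisfies $\nabla fz+\nabla^2f(y,y)\leqq0$, and thus has a shadow. Hence some multiplier has $\lambda_i>0$ and $\nabla^2L(y,y)\ge0$. Add these multipliers over $i$. ■

Statement (b) contains Theorem 3.2 of Aghezzaf (1999). For $y=0$, the hypothesis there is Maeda's condition, which gives a positive multiplier. For $y\ne0$, it places each $z$ considered in (b) in $\overline{co}\,T_2(Q^i,\bar x)(y)$.

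To obtain a shadow from this, write (9) as $G(x)\leqq0$ and let $J$ be the index set of $(y,z)$ for this system. Each term of

$$\sum_{j\in J}\big(\nabla G_jz'+\nabla^2G_j(y,y)\big)$$

is nonpositive for $z'\in T_2(Q^i,\bar x)(y)$. The sum is affine in $z'$ and vanishes at $z$. So there are $z^k\in T_2(Q^i,\bar x)(y)$ with $\nabla G_j(z^k-z)\to0$ for $j\in J$. Choose $t_k>0$ and $x^k\in Q^i$ with

$$t_k(1+|z^k|)\le1/k,\qquad|x^k-\bar x-t_ky-\tfrac12t_k^2z^k|\le t_k^2/k.$$

These form a shadow. Example 3.1 with $f(x)=|x|^4$ shows that the hypothesis of (b) is strictly weaker.

## 4. Dependence on the number of objectives

A second-order gap between scalar and multiobjective problems was pointed out by Aghezzaf and Hachimi (2001). We now determine how far it extends and where it can occur.

We use the following theorem of Verdier (1976). A closed subanalytic set, in particular a closed semialgebraic set, has a locally finite partition into analytic submanifolds, called strata, with this property. Near each point of a stratum $\Sigma$ there is $C$ such that, for $a$ in the set and $a'\in\Sigma$, every unit vector tangent to $\Sigma$ at $a'$ lies within $C|a-a'|$ of the tangent space at $a$ to the stratum containing $a$. The property is preserved by $C^2$ changes of coordinates.

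THEOREM 4.1 *(a) For $l\ge n+1$, $(S_l)$ is equivalent to the second-order Abadie condition. For $l\ge n$, $(S_l^0)$ is equivalent to $(S_n^0)$.*

*(b) Suppose that $A$ is subanalytic and $1\le l\le n$. The feasible points at which $(S_l)$ holds but the second-order Abadie condition fails lie in a locally finite union of manifolds of dimension at most $n-l$.*

**Proof.** (a) The second-order Abadie condition provides a $B$-shadow for every $B$. For the converse, take for $B$ the identity matrix, completed by zero rows. The second assertion holds because a matrix with $By=0$ has rank at most $n-1$.

(b) Let $\bar x$ lie in a stratum $\Sigma$ of codimension $r\le l-1$, and let $(S_l)$ hold at $\bar x$. We show that the second-order Abadie condition holds there.

Both conditions are invariant under a $C^2$ change of coordinates $\varphi$. Indeed, $\varphi\circ\gamma$ agrees to second order with an admissible parabola having the same index set, and under (3)

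$$\varphi(x^k)-\varphi(\gamma(t_k))=\nabla\varphi\,(x^k-\gamma(t_k))+o(t_k^2).$$

We may therefore write $x=(x_v,x_w)\in\mathbb{R}^{n-r}\times\mathbb{R}^r$, with $\Sigma=\{x_w=0\}$ near $\bar x=0$.

We claim that, for $x\in A$ near $0$ and small $h\in\mathbb{R}^{n-r}$,

$$\operatorname{dist}(x+(h,0),A)\le\big(\exp(C|h|)-1\big)\,|x_w|.\tag{10}$$

Put $d(s)=\operatorname{dist}(x+s(h,0),A)$ for $0\le s\le1$. This function is Lipschitz and $d(0)=0$. Suppose that $d$ is differentiable at $s\in(0,1)$. If $d(s)=0$, then $d'(s)=0$. Otherwise, let $a$ be a nearest point of $A$, and put $\nu=(x+s(h,0)-a)/d(s)$. This unit vector is normal at $a$ to the stratum containing $a$. Verdier's property with $a'=(a_v,0)$ gives

$$d'(s)\le\nu\cdot(h,0)\le C|h|\,|a_w|\le C|h|\,(|x_w|+d(s)).$$

Gronwall's inequality now yields (10).

Let $(y,z)$ be admissible, and take a $B$-shadow for $Bx=x_w$. Put $h^k=\gamma(t_k)_v-x_v^k$, so that

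$$\gamma(t_k)=x^k+(h^k,0)+o(t_k^2).$$

If $y_w\ne0$, then $\sigma=1$, $h^k=o(t_k)$ and $x_w^k=O(t_k)$. If $y_w=0$, then $h^k=O(t_k)$ and $x_w^k=O(t_k^2)$. In both cases (10) gives $\operatorname{dist}(\gamma(t_k),A)=o(t_k^2)$. ■

Each of the next two examples has one polynomial constraint, with $\nabla g=0$ and $\nabla^2g(y,y)=-2|y_u|^2$ at $\bar x=0$. All pairs with $y\ne0$ are admissible, and (4) is automatic. If $y_u\ne0$, the parabola itself is feasible for small $t$. Hence the tangent cone is $\mathbb{R}^n$, all the conditions $(G_l)$ hold, and only directions with $y_u=0$ need to be examined.

EXAMPLE 4.1 *Let $2\le l\le n$, $x=(s,u,v)\in\mathbb{R}\times\mathbb{R}^{l-1}\times\mathbb{R}^{n-l}$, and $g(x)=s^3-|u|^2$. Then $(S_l)$ holds and $(S_{l+1})$ fails.*

Let $y\ne0$, $y_u=0$, and let $B$ have $l-1$ rows. The span of $y$ and the $u$-space has dimension $l$, so it contains a vector $d\ne0$ with $Bd=0$. If $d_u\ne0$, the points $\gamma(t)+t^{5/4}d$ form a $B$-shadow. If $d_u=0$, then $By=0$. In that case we use $\sigma ty+\frac12t^2z$ with $\sigma y_s<0$ when $y_s\ne0$, and $\gamma(t)+t^{5/2}(0,u_0,0)$ with $u_0\ne0$ when $y_s=0$. This proves $(S_l)$.

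On the other hand, the line $\gamma(t)=(t,0,0)$ has no $B$-shadow for $Bx=(s,u)$. The same holds at every point with $s=0$ and $u=0$, so the dimension $n-l$ in Theorem 4.1(b) is attained.

EXAMPLE 4.2 *Let $1\le l\le n-1$, $x=(s,u,v)\in\mathbb{R}\times\mathbb{R}^l\times\mathbb{R}^{n-l-1}$, and $g(x)=s^4-|u|^2$. Then $(S_l)$ holds and $(S_{l+1}^0)$ fails.*

A matrix $B$ with $l-1$ rows annihilates some $d\ne0$ in the $u$-space, and $\gamma(t)+t^{3/2}d$ is then a $B$-shadow. The line $(t,0,0)$ has no $B$-shadow for $Bx=u$.

For $y_u=0$ we have $T_2(A,0)(y)=\{z\mid|z_u|\ge2y_s^2\}$, so the second-order Guignard condition holds in this example. Take $l=1$ in the definition of $g$. The origin is then properly efficient for the two objectives $u-s^2/2$ and $-u-s^2/2$, and (SKT) fails in the direction of the $s$-axis.

Thus, for $n\ge2$, all implications in the chains

$$(S_{n+1})\Rightarrow(S_n)\Rightarrow\dots\Rightarrow(S_1),\qquad(S_n^0)\Rightarrow\dots\Rightarrow(S_1^0)$$

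are strict, even under the first-order Abadie condition.

## 5. Conditions on the derivatives which guarantee the qualification

We say that *the derivatives guarantee $(S_l)$* if $(S_l)$ holds for every $C^2$ system having the same values, gradients and Hessians at $\bar x$ as $g$. Put

$$M=\Big\{\mu\in\mathbb{R}^E\ \Big|\ \mu\geqq0,\ \sum_{j\in E}\mu_j\nabla g_j=0\Big\},\qquad q_\mu=\sum_{j\in E}\mu_j\nabla^2g_j,$$

and write $q_\mu(y)$ for $q_\mu(y,y)$. Define

$$D=\{y\in K_1\mid q_\mu(y)\le0\text{ for all }\mu\in M\},$$

$$D^-=\{y\in K_1\mid q_\mu(y)<0\text{ for all }\mu\in M\setminus\{0\}\}.$$

For $y\in K_1$, each $\mu\in M$ is supported in $E(y)$. By the theorems of the alternative, $y\in D$ if and only if $K_2(y)\ne\emptyset$. Likewise, $y\in D^-$ if and only if the inequalities defining $K_2(y)$ have a strict solution. The latter is Ben-Tal's qualification for the constraints in the direction $y$.

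THEOREM 5.1 *The derivatives guarantee $(S_l)$ if and only if, for every admissible pair $(y,z)$ and every matrix $B$ with $l-1$ rows, there are a sign $\sigma$ and vectors $y^k$ with*

$$y^k\in D^-,\qquad y^k\to\sigma y,\qquad By^k=By,\qquad\nabla g_jy^k=0\quad(j\in J(y,z)).\tag{11}$$

*In particular, they guarantee $(S_l)$ for all $l$ if and only if $D\setminus\{0\}\subseteq D^-$.*

**Proof.** Assume (11). For large $k$ we have $E(y^k)\subseteq E(y)$. Since $y^k\in D^-$, Motzkin's theorem shows that the system

$$\nabla g_jz'+\nabla^2g_j(y^k,y^k)\le0,\qquad j\in E(y),$$

has a strict solution. The vector $z$ violates this system by an amount tending to zero, and the matrix of the system does not depend on $k$. The error bound of Hoffman (1952) therefore gives solutions $z^k\to z$. Moving them slightly towards a strict solution, we may assume that they are strict.

The point $ty^k+\frac12t^2z^k$ is then feasible for all small $t>0$. Choose such a $t=t_k<1/k$ and call the point $x^k$. We have

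$$x^k-\gamma(t_k)=t_k(y^k-y)+\tfrac12t_k^2(z^k-z),$$

so (3)–(5) follow from (11). This argument applies to every system with the given derivatives.

Conversely, replace the active constraints by

$$\tilde g_j(x)=\nabla g_jx+\tfrac12\nabla^2g_j(x,x)+|x|^{5/2},\qquad j\in E.$$

These functions are $C^2$ and have the prescribed derivatives. Let $x^k=t_kw^k$ be a $B$-shadow for the new system. Then $w^k\to\sigma y$. By feasibility, (4) and (5), $w^k$ violates by at most $O(t_k)$ the linear system

$$w\in K_1,\qquad Bw=By,\qquad\nabla g_jw=0\quad(j\in J(y,z)).$$

This system is solved by $y$, so Hoffman's bound gives solutions $y^k=w^k+O(t_k)$. For $\mu\in M$ with $\sum_j\mu_j=1$, feasibility gives

$$\tfrac12t_k^2q_\mu(w^k)+t_k^{5/2}|w^k|^{5/2}\le0.$$

Hence $q_\mu(y^k)\le-2t_k^{1/2}|w^k|^{5/2}+O(t_k)<0$ for large $k$, uniformly in $\mu$. This proves (11).

For the last assertion, take $B$ equal to the identity in one direction and $y^k=y$ in the other. ■

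Ben-Tal's qualification in the nonzero directions of $D$ is thus the weakest condition on the derivatives which gives $(S_l)$ for all $l$. Gfrerer (2011) gives related second-order characterizations of metric subregularity.

When Ben-Tal's qualification fails, the derivatives may still cover a limited number of objectives. Suppose that

$$M_*=\{\mu\in M\setminus\{0\}\mid q_\mu(y)=0\text{ for some }y\in D\setminus\{0\}\}$$

is nonempty. Let $l^*$ be the largest $l$ for which the derivatives guarantee $(S_l)$, with $l^*=0$ if there is none. Put $W=\{w\mid\nabla g_jw=0,\ j\in E\}$ and

$$c=\dim M,\qquad\iota=\min_{\mu\in M_*}\operatorname{ind}(q_\mu|_W),\qquad\iota^+=\min_{\mu\in M_*}\operatorname{ind}(q_\mu|_{\operatorname{span}K_1}),$$

where $\operatorname{ind}$ is the Morse index, that is, the number of negative eigenvalues.

The use of a large index in place of a regularity assumption is familiar from the theory of abnormal extrema; see Arutyunov (1998). The lower bound below is of that kind. The upper bound shows that an index condition is also necessary.

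We need the following fact.

(F) *Let $M'\subseteq M$ be a polyhedral cone of dimension $c'\ge1$, and let $V$ be a subspace. If $\operatorname{ind}(q_\mu|_V)\ge c'$ for all $\mu\in M'\setminus\{0\}$, then some $w\in V$ satisfies $q_\mu(w)<0$ for all these $\mu$.*

Corollary 3 of Agrachev and Lerario (2012), in the numbering of the arXiv version, gives a vector $w\ne0$ satisfying the non-strict inequalities. To obtain (F), apply it to the forms $q_\mu+\varepsilon(\sum_j\mu_j)|\cdot|^2$. By compactness, these satisfy the same index bound for small $\varepsilon>0$.

THEOREM 5.2 *If $M_*\ne\emptyset$, then*

$$\iota-c+1\le l^*\le\iota^+.$$

*In particular, $l^*=\iota$ if $c=1$ and $K_1$ is a subspace. Both bounds are attained for every $c\ge1$.*

**Proof.** For the upper bound, choose $\mu\in M_*$ attaining $\iota^+$, and $0\ne y\in D$ with $q_\mu(y)=0$. The line through $y$ lies in a maximal subspace $V$ of $\operatorname{span}K_1$ on which $q_\mu\ge0$. Such a subspace has codimension $\iota^+$. Take $B$ with $\iota^+$ rows and $\ker B\cap\operatorname{span}K_1=V$. No vector of $D^-$ lies in $V$, so (11) fails for $l=\iota^++1$.

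For the lower bound, let $1\le l\le\iota-c+1$. Let $(y,z)$ be admissible, and let $B$ have $l-1$ rows. If $y\in D^-$, take $y^k=y$. Otherwise put

$$M_0=\{\mu\in M\mid q_\mu(y)=0\},\qquad V=W\cap\ker B.$$

The codimension of $V$ in $W$ is at most $l-1$. Let $r$ be the rank of the bilinear form $(\mu,w)\mapsto q_\mu(y,w)$ on $\operatorname{span}M_0\times V$, and put

$$M'=\{\mu\in M_0\mid q_\mu(y,w)=0\text{ for all }w\in V\},$$

$$V'=\{w\in V\mid q_\mu(y,w)=0\text{ for all }\mu\in M_0\}.$$

Then $\dim M'\le c-r$, and $V'$ has codimension at most $l-1+r$ in $W$. Every nonzero $\mu\in M'$ belongs to $M_*$, so

$$\operatorname{ind}(q_\mu|_{V'})\ge\iota-(l-1)-r\ge c-r.$$

By (F), there is $w\in V'$ with $q_\mu(w)<0$ for all $\mu\in M'\setminus\{0\}$. If $M'=\{0\}$, take $w=0$.

Motzkin's theorem, applied to the finitely many generators of $M_0$, now gives $u\in V$ with

$$2q_\mu(y,u)+q_\mu(w)<0\qquad\text{for all }\mu\in M_0\setminus\{0\}.$$

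Indeed, the alternative would be a nonzero $\mu\in M'$ with $q_\mu(w)\ge0$.

Put $y(\tau)=y+\tau w+\tau^2u$. For each generator $\mu$ of $M$, either $q_\mu(y)<0$, or $\mu\in M_0$ and

$$q_\mu(y(\tau))=\tau^2\big(2q_\mu(y,u)+q_\mu(w)\big)+O(\tau^3).$$

In both cases $q_\mu(y(\tau))<0$ for small $\tau>0$. Since $y(\tau)-y\in W\cap\ker B$, the vectors $y^k=y(1/k)$ satisfy (11) for large $k$.

If $K_1$ is a subspace, then $K_1=W$ and $\iota=\iota^+$, which gives the special case.

It remains to show that the bounds are attained. Let $a\ge1$. For $x=(s,w)\in\mathbb{R}\times\mathbb{R}^a$, take $c$ copies of the constraint $-|w|^2\le0$. Condition (11) is the same as for one copy, so $l^*=a=\iota^+$.

Next, for $x=(s,u,w)\in\mathbb{R}\times\mathbb{R}^{c-1}\times\mathbb{R}^a$, put $u_c=-(u_1+\dots+u_{c-1})$ and

$$g_j(x)=su_j-|u|^2-|w|^2,\qquad j=1,\dots,c.$$

Every $q_\mu$ with $0\ne\mu\in M$ vanishes at $y=(1,0,0)$ and is negative definite on $\{s=0\}$. Hence $\iota=a+c-1$. For $|s|$ near $1$ we have $\max_jsu_j\ge\kappa|u|$ with some $\kappa>0$. So $D^-$ contains no vector with $w=0$ near $\pm y$, and (11) fails for $Bx=w$. Therefore $l^*=a=\iota-c+1$. ■
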